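# Training-time limits of preset learning-rate and momentum schedules near slow points in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can wait for a time $T$ by passing through a slow point. In the ghost model of this mechanism, a constant learning rate must be of order $T^{-4}$ or smaller, which leaves open whether a varying rate trains faster. We prove that, from a random initialization with bounded density, every nonnegative schedule fixed before training needs $\Omega(T^5)$ steps to reach loss $1/2$ with constant probability. A constant rate is therefore optimal up to a constant factor. More generally, among preset methods that combine past gradients with nonnegative weights and forget them over $M$ steps, the optimal number of steps is $\Theta(T^2+T^5/M^{3/2})$. These results assume exact gradients and a threshold readout. They hold globally in the ghost model. They also hold in tanh networks of any size, with all weights trained, for runs that start and remain near a nondegenerate, transversally stable saddle-node that gates the response. Two examples mark the limits of this law. Gradually lengthening the delay takes $O(\log T)$ steps when the initial delay is known within a factor of two. In the ghost model, with initial parameter in a compact positive interval, negative learning rates take $O(\log\log T)$ steps.

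## 1. Introduction

Animals and recurrent neural networks (RNNs) can both learn to withhold a response for a prescribed time. For RNNs, long delays are notoriously hard to learn (Bengio et al., 1994). The difficulty has been traced to bifurcations, near which the loss develops steep walls (Doya, 1992; Pascanu et al., 2013; Eisenmann et al., 2023).

Dinc et al. (2025) and Kurtkaya et al. (2025) turned this picture into scaling laws. In their ghost model, a step that is too large throws the parameter from the optimum into a region of zero gradient. The critical learning rate is of order $T^{-4}$ when the response window is as long as the delay $T$, and smaller when the window is shorter. Kurtkaya et al. measured a matching exponent in trained RNNs and argued that such small rates make long delays impractical to learn.

That argument concerns a constant rate and a single step taken at the optimum. Far from the optimum, much larger steps are safe. If the initial parameter is known exactly, one step of the right size solves the ghost model. In convex optimization, moreover, schedules with occasional very long steps give polynomial speedups (Altschuler & Parrilo, 2023). This raises three questions. **Q1:** Can a learning-rate schedule overcome the scaling law? **Q2:** How much can momentum add? **Q3:** Which changes to training remove the power law altogether?

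Our contributions are as follows.

- (i) From a random initialization, no preset nonnegative schedule improves on $T^5$ steps (Theorem 1).
- (ii) We determine the optimal dependence on the memory of the optimizer, up to constants (Theorem 2).
- (iii) Both results hold locally, near a saddle-node, in fully trainable RNNs (Proposition 1).
- (iv) A curriculum breaks the law, and so do negative rates in the ghost model (Propositions 2 and 3).

All proofs are in the **Methods**.

## 2. Background

*The delayed activation task—*Following Kurtkaya et al. (2025), we consider

$$\dot r=-r+\tanh(Wr+b),\qquad \hat o=\Theta(W^{\rm out}r+b^{\rm out}),\tag{1}$$

with a fixed initial state and the Heaviside function $\Theta$. The trainable parameters form a vector $\theta\in\mathbb R^P$, and the loss is

$$\mathcal L(\theta)=\frac1T\int_0^T\hat o\,dt+\frac1{T_{\rm resp}}\int_T^{T+T_{\rm resp}}(1-\hat o)\,dt .$$

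If the output switches on at a time $t^*(\theta)\le\infty$ and stays on, then

$$\mathcal L=\begin{cases}1-t^*/T,&t^*\le T,\\ \min\{1,(t^*-T)/T_{\rm resp}\},&t^*\ge T.\end{cases}\tag{2}$$

At the kinks we use either one-sided gradient.

The *ghost model* replaces Eq. (1) by $\dot\kappa=\kappa^2+\theta$, $\kappa(0)=0$, and responds when $\kappa$ escapes to infinity. It has $t^*=\pi/(2\sqrt\theta)$ for $\theta>0$ and $t^*=\infty$ otherwise.

*Preset methods—*We use the fixed-step form of Drori & Teboulle (2014), restricted to nonnegative coefficients. A **preset method** is an iteration

$$\theta_{j+1}=\theta_j-\sum_{i=0}^jh_{ji}\nabla\mathcal L(\theta_i),\qquad h_{ji}\ge0.\tag{3}$$

The coefficients may depend on the model, the task, the training budget and the distribution of $\theta_0$. They may not depend on $\theta_0$ itself, which we call the *seed*. The method has **memory $M$**, for a positive integer $M$, if

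$$h_{ji}\le\tfrac14\,(h_{j-M,i}+h_{j,i+M})\qquad\text{whenever }j-i\ge M.\tag{4}$$

This class contains the following methods, with arbitrary rates $\alpha_j\ge0$.

- Gradient descent has memory $1$.
- Momentum with coefficients $0\le\beta_j\le\beta<1$ has memory $\lceil\ln4/(1-\beta)\rceil$. This holds both in Polyak's form, $h_{ji}=\alpha_i\beta_{i+1}\cdots\beta_j$, and in PyTorch's form, $h_{ji}=\alpha_j\beta_{i+1}\cdots\beta_j$. The value $\beta=0.9$ used by Kurtkaya et al. gives $M=14$.
- Any preset method that uses only the last $M$ gradients has memory $M$.

*Earlier lower bounds—*Long memory makes RNNs sensitive to their parameters (Zucchet & Orvieto, 2024), particularly near bifurcations (Hazelden & Shea-Brown, 2026). It also slows gradient flow in linear RNNs (Li et al., 2021). Zhang et al. (2020) proved a lower bound for constant steps on losses whose curvature grows with the gradient.

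Lower bounds against all predetermined schedules have recently been obtained in smooth convex optimization (Tsai et al., 2026; Ma & Chen, 2026; Ye & Liu, 2026). There, the hard objective is chosen after the schedule. Here the objective is fixed by the task and known to the designer of the schedule. Only the seed is unknown.

## 3. Results

### 3.1 Slow points create power-law walls

We first isolate the property of the loss that our proofs use.

**Definition.** A parameter $\theta_*$ lies on a **wall of order $\nu>0$** if, near $\theta_*$, Eq. (2) holds with

$$t^*=\mu^{-\nu}+B\quad\text{where }\mu>0,\qquad t^*=\infty\quad\text{where }\mu\le0 .$$

Here $\mu(\theta)$ is $C^2$, with $\mu(\theta_*)=0$ and $\nabla\mu(\theta_*)\ne0$. The function $B(\theta)$ is $C^2$ on $\{\mu>0\}$ and is bounded there together with its first two derivatives.

The ghost model has a wall of order $1/2$. So does every network whose response is gated by a generic, transversally stable slow point.

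**Proposition 1.** *Consider Eq. (1) with any number of neurons and any set of trainable parameters that includes the biases $b$. Suppose that at $\theta_*$:*

1. *There is a fixed point $r_*$ with a simple zero eigenvalue, all other eigenvalues in the open left half-plane, and a nonzero quadratic coefficient on its center manifold.*
2. *The trial trajectory converges to $r_*$ and does not lie on its strong stable manifold. The readout $W^{\rm out}r+b^{\rm out}$ is negative on the closure of this trajectory.*
3. *The trajectory leaving $r_*$ meets the decision boundary exactly once, transversally, and converges to a hyperbolic sink with positive readout.*

*Then $\theta_*$ lies on a wall of order $1/2$.*

An example is the neuron $\dot r=-r+\tanh(2r+b)$ with $r(0)=-1$ and output $\Theta(r)$, at the bias for which $r_*=-1/\sqrt2$.

### 3.2 A lower bound for every preset schedule

Given a region $U$, we say that a run **succeeds by step $n$** if, for some $j\le n$, we have $\mathcal L(\theta_j)\le1/2$ and $\theta_0,\dots,\theta_j\in U$. One good iterate is enough, so early stopping is allowed.

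**Theorem 1.** *Let $\theta_*$ lie on a wall of order $\nu$. There are balls $U_0\subset U$ centered at $\theta_*$, a constant $C$, and an exponent $\gamma=\gamma(\nu)>0$ with the following property. Let the seed be supported in $U_0$ with density at most $\Lambda$. Then, for all $T,T_{\rm resp}>0$, all $n,M\ge1$, and every preset method of memory $M$,*

$$\Pr[\text{success by step }n]\le C\Lambda\left(\frac{n\,\min(M,n)^{1+\nu}}{T^{1+2/\nu}}\right)^{\gamma}.$$

*In the ghost model, $U_0$ may be any bounded interval and $U=\mathbb R$.*

*Schedules gain at most a constant factor—*For gradient descent near a slow point, the bound reads $C\Lambda(n/T^5)^\gamma$. It covers warm-up, decay, cyclic and fractal schedules, with no restriction on the size of the steps. By conditioning, it covers schedules drawn at random independently of the seed. By a union bound, choosing the best of $K$ schedules for each seed, in hindsight, saves at most a factor $O(K^{1/\gamma})$.

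*Why the bound holds—*In the ghost model, gradient flow decreases $\theta^{5/2}$ at constant speed. Different seeds therefore reach the wall at different times, and each spends only a fraction of order $T^{-5}$ of its journey in the target region. A preset schedule does not know when to slow down.

The difficulty is that long steps compress the coordinate $\theta^{5/2}$. A schedule might use them to bunch the seeds together and then deliver the whole bunch at once. We show that bunching is limited at every scale, because the steps that cause it also push nearby seeds over the wall.

### 3.3 The optimal gain from momentum

Theorem 1 is sharp in both $T$ and $M$.

**Theorem 2.** *In the setting of Theorem 1, fix a seed distribution with bounded density on $U_0\cap\{\mu>0\}$, and fix $q\in(0,1)$. Let $n^*(T,M)$ be the least $n$ for which some preset method of memory $M$ succeeds by step $n$ with probability at least $q$. For all large $T$, uniformly in $M$ and $T_{\rm resp}$,*

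$$n^*(T,M)=\Theta\!\left(T^{1/\nu}+\frac{T^{1+2/\nu}}{M^{1+\nu}}\right).$$

*In particular, for the ghost model and the networks of Proposition 1,*

$$n^*(T,M)=\Theta\!\left(T^2+\frac{T^5}{M^{3/2}}\right).$$

*For $M=1$, the upper bound is attained by a constant rate of order $T^{-2/\nu}$.*

Momentum bounded away from one thus leaves the exponent at $5$. Lowering it requires a memory that grows with the delay, and no memory takes it below $2$. A method of optimal order evaluates one gradient, coasts along it for $M$ equal steps, and repeats.

### 3.4 Two ways around the bound

*Lengthening the delay during training—*Theorem 1 holds the task fixed. Shaping, or curriculum learning, instead makes the task gradually harder (Krueger & Dayan, 2009; Bengio et al., 2009). Here it gives an exponential improvement.

**Proposition 2.** *Near a wall, fix a sufficiently large constant $T_0$. For every $T\ge2T_0$, there is a preset sequence of $O(\log T)$ training tasks and positive rates with the following property. Gradient descent from every seed in $U_0$ with $t^*\in[2T_0/3,4T_0/3]$ stays in $U$ and ends with loss at most $1/2$ on the task with delay $T$.*

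Theorem 1 applies to the uniform distribution on these same seeds. Near a slow point, scheduling the task therefore reduces $\Theta(T^5)$ steps to $O(\log T)$.

*Climbing the loss first—*The sign condition in Eq. (3) is also necessary. Negative steps are known to help in min-max problems (Shugart & Altschuler, 2025). In the ghost model, they can erase the dependence on the seed.

**Proposition 3.** *In the ghost model, fix a compact interval of positive seeds. For large $T$, gradient descent with one predetermined sequence of $\log_2\log T+O(1)$ rates, all negative except the last, takes every such seed to loss at most $1/2$.*

## 4. Discussion

*Can a learning-rate schedule overcome the scaling law?* Not in the setting studied here, if the schedule is nonnegative and preset. The critical rate $T^{-4}$ was derived from one step at the optimum, yet it sets the cost of the whole run.

*How much can momentum add?* A memory of $M$ steps saves a factor of order $M^{3/2}$ at best, until the cost reaches $T^2$.

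*Which changes remove the power law?* A curriculum removes it using only rough knowledge of the network. The construction with negative rates is faster still, but it uses the exact form of the loss.

*Concluding remarks—*The network results are local and do not exclude faster mechanisms elsewhere in parameter space. For excitatory networks with only the biases trained, the requirement to remain in $U$ can be dropped (Section S3). We do not treat smooth readouts, noise, weight decay, multiple cues, or adaptive optimizers such as Adam.

The limit-cycle model of Kurtkaya et al. has a wall of order $1$ if its output is latched on once the phase has advanced by $\pi$. Theorem 2 then gives $\Theta(T+T^3/M)$. Their periodic readout has a different loss far from the optimum and is not covered.

# Methods

## S1. Proof of the lower bound

### S1.1 Normalization

Put $p=1+\nu$ and $k=2+\nu$. In this section, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\nu$. We fix $\epsilon>0$ small in terms of $\nu$.

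Translate, rotate and dilate the parameter space, and rescale $\mu$ and $B$, so that $\theta_*=0$, $\nabla\mu(0)=e_1$, and $t^*$ is a constant multiple of $\mu^{-\nu}+B$. As the dilation grows, $\mu-\theta\cdot e_1$ and $B$ tend to zero with two derivatives on bounded sets. Let $U_0$ and $U$ be the balls of radii $1$ and $20$.

Where $t^*<T$, the gradient $\nabla\mathcal L$ is a positive constant times $\mu^{-p}u$, with $u=\nabla\mu-\mu^p\nabla B/\nu$. For a large enough dilation,

$$|\mu-\theta\cdot e_1|,\ \ |\nabla\mu-e_1|,\ \ \|\nabla^2\mu\|,\ \ |u-e_1|,\ \ \|Du\|\ \le\ \epsilon .$$

The last two bounds hold on $U\cap\{\mu>0\}$. Cutting off $\mu-\theta\cdot e_1$ outside $U$ makes the first three hold everywhere. In the ghost model, $\mu=\theta$ and $u=1$ after any dilation, and no cutoff is needed.

We absorb all constant factors into $h_{ji}$, which preserves Eq. (4). Define the *free run* by

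$$\theta_{j+1}=\theta_j-\sum_{i\le j}h_{ji}\,\mu_i^{-p}u(\theta_i),\qquad \mu_i=\mu(\theta_i).\tag{S1}$$

It stops at the first $j$ with $\mu_j\le0$. Before that step, the seed is called *alive*. With $v_j=\sum_ih_{ji}\mu_i^{-p}$, we have

$$\tfrac12v_j\le\mu_j-\mu_{j+1}\le2v_j,\qquad|\theta_{j+1}-\theta_j|\le2v_j.\tag{S2}$$

While a seed is alive, its path after step $i$ therefore has length at most $4\mu_i$. In particular, all alive iterates considered below lie in $U$.

**Proposition S1.** *Let $n\ge1$ and $w>0$. On each line parallel to $e_1$, the set $E$ of seeds in $U_0$ that are alive with $\mu_j\le w$ at some step $j\le n$ satisfies*

$$|E|\lesssim\big(n\min(M,n)^pw^k\big)^\gamma .$$

*Proof of Theorem 1.* Consider a successful run, and let $j$ be its first step with $t^*\ge T/2$, allowing $t^*=\infty$. Up to step $j$, it is the free run.

Suppose that $\mu_j\le0$. New gradients vanish on $U\cap\{\mu\le0\}$, and the old ones can only decrease $\mu$. The run could then never succeed. Hence $\mu_j>0$, and $t^*\ge T/2$ gives $\mu_j\le C'T^{-1/\nu}$, where $C'$ depends on the wall. Apply Proposition S1 with this $w$ and integrate over the lines. ∎

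To prove Proposition S1, fix a line that meets $U_0$ and parametrize its seeds by their first coordinate $x\in[-2,2]$. Then $\mu_0\le3$. Primes denote derivatives in $x$.

### S1.2 How training separates nearby seeds

**Lemma S1.** *The seeds alive at step $j$ form an interval $(x_j,2]$, with $x_j=2$ if there are none. On this interval, $\mu_j\to0$ as $x\downarrow x_j$. There are functions $D_j\ge1$, nonincreasing in $x$, such that:*

*(a)* $\ \mu_j'\asymp D_j\asymp\mu_j/(x-x_j)$;

*(b)* $\ D_i\le D_j$ *and* $\mu_j^pD_j\lesssim\mu_i^pD_i$ *for* $i\le j$.

*Proof.* Let $c_i=\nabla\mu(\theta_i)\cdot u(\theta_i)=1+O(\epsilon)$ and $q_i=c_i\mu_i^{-k}$. Define

$$D_0=1,\qquad D_{j+1}=D_j+p\sum_{i\le j}h_{ji}q_iD_i .$$

This sequence is nondecreasing in $j$. Fix a seed alive at step $j+1$. The bound on path length gives, for every $\tilde\theta$ on the segment $[\theta_j,\theta_{j+1}]$,

$$\nabla\mu(\tilde\theta)\cdot u(\theta_i)=c_i+O(\epsilon\mu_i).\tag{S3}$$

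*Comparing $\mu_j'$ with $D_j$.* We show by induction that $|\theta_i'|\le3D_i$ and $|\mu_i'/D_i-1|\le1/2$. Differentiating Eq. (S1) gives

$$\theta_{j+1}'=\theta_j'+\sum_ih_{ji}\mu_i^{-p}\Big(p\frac{\mu_i'}{\mu_i}u(\theta_i)-Du(\theta_i)\theta_i'\Big).$$

The $i$th summand has norm at most $3ph_{ji}q_iD_i$, so $|\theta_{j+1}'|\le3D_{j+1}$. Taking the inner product with $\nabla\mu(\theta_{j+1})$ and using Eqs. (S2) and (S3),

$$\mu_{j+1}'=\mu_j'+p\sum_ih_{ji}q_i\mu_i'+O(\epsilon v_jD_j).$$

Thus $\max_{i\le j}|\mu_i'/D_i-1|$ grows by at most $O(\epsilon v_j)$ at this step. It starts at $O(\epsilon)$, and $\sum_jv_j\le6$. It therefore stays $O(\epsilon)$, which closes the induction.

In particular, $\mu_{j+1}$ is increasing wherever it is positive on $(x_j,2]$. This gives the interval structure. The limit at $x_{j+1}$ follows from continuity if $x_{j+1}>x_j$, and from $0<\mu_{j+1}\le\mu_j$ otherwise.

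*Completing (a).* We have

$$-q_i'/q_i=k\mu_i'/\mu_i+O(\epsilon D_i)\in[0,\,2kD_i/\mu_i].$$

We claim that $0\le-D_j'\le2kD_j^2/\mu_j$. If this holds up to $j$, then $0\le-(q_iD_i)'\le4k\,q_iD_i\,D_j/\mu_j$ for all $i\le j$. Hence

$$0\le-D_{j+1}'\le\frac{2k}{\mu_j}\Big(D_j^2+2D_j(D_{j+1}-D_j)\Big)\le\frac{2kD_{j+1}^2}{\mu_{j+1}},$$

which proves the claim. It follows that $(\mu_j/D_j)'\in[1/2,\,3/2+2k]$. Integrating from $x_j$ gives (a).

*Completing (b).* By the mean value theorem and Eq. (S3),

$$\mu_j-\mu_{j+1}=\sum_ih_{ji}\mu_i^{-p}c_{ji},\qquad 0<c_{ji}=c_i+O(\epsilon\mu_i).$$

Put $s=1-\mu_{j+1}/\mu_j$. Since $\mu_i\ge\mu_j$, we obtain $\sum_ih_{ji}q_i\le s+O(\epsilon v_j)$. Therefore

$$D_{j+1}/D_j\le1+ps+O(\epsilon v_j)\le(1-s)^{-p}e^{O(\epsilon v_j)}.$$

Multiplying over the steps proves (b). ∎

### S1.3 A weight that measures bunching

Let $m=\lfloor n/M\rfloor$. Block $\ell$ consists of the steps $\ell M\le j<(\ell+1)M$. Set $y_{m+1}=2$, and for $0\le\ell\le m$ define

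$$y_\ell=x_{\ell M},\qquad I_\ell=(y_\ell,y_{\ell+1}],\qquad R_\ell=\mu_{\ell M},\qquad H_\ell=R_\ell(y_{\ell+1}),$$

with the convention $R_\ell(y_\ell)=0$. The intervals $I_\ell$ sort the seeds by the last block that they enter alive. Define a weight on $(x_0,2]$ by

$$\omega=(R_\ell^k)'\ \text{ on }I_\ell,\qquad\text{so that}\qquad\int_{I_\ell}\omega=H_\ell^k .$$

The weight is small where training has bunched the seeds together.

**Lemma S2.** *For $0\le a\le m$ and $y_a<x\le2$, we have $\int_{y_a}^x\omega\gtrsim R_a(x)^k$.*

*Proof.* We first establish three estimates for a block $\ell<m$ with $y_{\ell+1}<2$. Let $V_\ell$ be the sum of $v_j$ over that block.

The function $V_\ell$ is nonincreasing in the seed, and $V_\ell(z)\le2R_\ell(z)$ for $z>y_{\ell+1}$ by Eq. (S2). Letting $z\downarrow y_{\ell+1}$ gives, on $(y_{\ell+1},2]$,

$$V_\ell\le2H_\ell,\qquad R_\ell\le R_{\ell+1}+4H_\ell.\tag{S4}$$

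For $\ell\ge1$, let $\Delta_\ell$ be the sum of $h_{ji}$ over $j$ in block $\ell$ and $j-M<i\le j$. For these indices, $\mu_i(z)\le R_{\ell-1}(z)\le R_\ell(z)+4H_{\ell-1}$. Hence $\Delta_\ell\le V_\ell(z)\,(R_\ell(z)+4H_{\ell-1})^p$, and the same limit gives

$$\Delta_\ell\lesssim H_{\ell-1}^k+H_\ell^k.\tag{S5}$$

Finally, Eq. (4) and $\mu_{i+M}\le\mu_i$ show that the terms with $i\le j-M$ contribute at most $(v_{j-M}+v_j)/4$ to $v_j$. Summing over block $\ell\ge1$,

$$V_\ell\le\Delta_\ell R_{\ell+1}^{-p}+\tfrac14(V_{\ell-1}+V_\ell).\tag{S6}$$

Now write $\rho=R_a(x)$ and $Z^k=\int_{y_a}^x\omega$. We may assume $Z\le\rho/16$, since otherwise there is nothing to prove. If $x\in I_b$, then

$$Z^k=H_a^k+\dots+H_{b-1}^k+R_b(x)^k .$$

There is consequently a first index $d\in(a,b]$ with $R_d(x)\le\rho/2$. By Eq. (S4), $R_d(x)\ge\rho/2-4Z\ge\rho/4$.

Put $\Sigma=\sum_{a\le\ell<d}V_\ell(x)$. By Eq. (S2), $\Sigma\ge\rho/4$. Summing Eq. (S6) over $a<\ell<d$ gives

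$$\Sigma-V_a(x)\le(4/\rho)^p\sum_{a<\ell<d}\Delta_\ell+\tfrac12\Sigma .$$

Eqs. (S4) and (S5) now yield $\rho\lesssim\Sigma\lesssim Z+\rho^{-p}Z^k\lesssim Z$. ∎

**Lemma S3.** *There is $A=A(\nu)\ge2$ such that, for $x_0\le z<x\le2$,*

$$(x-z)\,\omega(x)\le A\int_z^x\omega,\qquad(x-z)^k\le A\int_z^x\omega .$$

*Proof.* It suffices to find an index $a$ with

$$x-y_a\ge\tfrac12(x-z)\qquad\text{and}\qquad\int_z^x\omega\gtrsim(x-z)\,(R_a^k)'(x).$$

Indeed, Lemma S1 gives both $(R_a^k)'(x)\gtrsim\omega(x)$ and $(R_a^k)'(x)\gtrsim(x-y_a)^p$.

Suppose some $y_a$ lies in $[z,(z+x)/2]$. Then Lemmas S2 and S1(a) give

$$\int_z^x\omega\gtrsim R_a(x)^k\asymp(x-y_a)(R_a^k)'(x),$$

as required.

Otherwise, $[z,(z+x)/2]$ lies in a single interval $I_a$. Every $\xi$ in the second quarter of $[z,x]$ satisfies $(x-y_a)/4\le\xi-y_a\le x-y_a$. Since $(\log R_a)'(\xi)\asymp1/(\xi-y_a)$ throughout $(y_a,2]$, these points have $\omega(\xi)=(R_a^k)'(\xi)\asymp(R_a^k)'(x)$. Integrate over that quarter. ∎

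### S1.4 Strong bunching is rare

The first inequality of Lemma S3 is a one-sided reverse Hölder condition. The next argument is standard in the theory of such weights (Sawyer, 1986; Cruz-Uribe et al., 1995), and we include it for completeness.

**Lemma S4.** *There is $\gamma_0=\gamma_0(\nu)>0$ such that $|\{x\in(x_0,1]:\omega(x)<\lambda\}|\lesssim\lambda^{\gamma_0}$ for all $\lambda>0$.*

*Proof.* We may assume $\lambda\le1/(3A)$. Let $\phi(x)=\int_{x_0}^x(\omega-\lambda)$, and define

$$O_\lambda=\Big\{x\in[x_0,2]:\ \phi(x)<\max_{[x_0,x]}\phi\Big\}.$$

Since $\omega$ is continuous off a finite set, $O_\lambda$ contains $\{\omega<\lambda\}$ up to finitely many points. By Lemma S3, $\omega\le A\lambda$ on $O_\lambda$.

The function $\phi$ takes equal values at the two ends of each component of $O_\lambda$, except for a possible last component $(z,2]$. Such a component has $\int_z^2\omega<3\lambda\le1/A$, so $z>1$ by Lemma S3.

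Let $G_\lambda$ be the union of the components that meet $(x_0,1]$. Then $\int_{G_\lambda}\omega=\lambda|G_\lambda|$ and $G_{\lambda/2}\subset G_\lambda$. Hence

$$\lambda|G_\lambda|\le\tfrac\lambda2|G_{\lambda/2}|+A\lambda\big(|G_\lambda|-|G_{\lambda/2}|\big).$$

This says that $|G_{\lambda/2}|\le\frac{A-1}{A-1/2}|G_\lambda|$. Iterating proves the lemma. ∎

### S1.5 Counting the successful seeds

*Proof of Proposition S1.* Since $\mu_j'\gtrsim1$, we have $|E|\lesssim\min(1,nw)$. This settles the case $n<M$ for any $\gamma\le1/k$.

Let $n\ge M$, and put $\zeta=(m+1)(Mw)^k\le2nM^pw^k$. We may assume $\zeta<1$.

For $x\in E\cap I_\ell$, the last step $j\le n$ at which $x$ is alive belongs to block $\ell$, and it has $\mu_j(x)\le w$. On the part of $I_\ell$ alive at step $j$, Lemma S1 gives

$$\mu_j'\gtrsim D_{\ell M}(y_{\ell+1})\asymp H_\ell/|I_\ell| .$$

Summing over the steps of the block,

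$$|E\cap I_\ell|\lesssim Mw\,|I_\ell|/H_\ell .$$

Set $H=Mw\,\zeta^{-1/(2k)}$. The intervals with $H_\ell>H$ contribute $O(\zeta^{1/(2k)})$ to $|E|$.

The remaining intervals have total weight at most $(m+1)H^k=\zeta^{1/2}$. Their subset with $\omega\ge\zeta^{1/4}$ thus has measure at most $\zeta^{1/4}$. By Lemma S4, the subset of $E$ with $\omega<\zeta^{1/4}$ has measure $O(\zeta^{\gamma_0/4})$.

The proposition follows with $\gamma=\min\{1/(2k),\gamma_0/4\}$. ∎

## S2. Proofs of the upper bounds

Constants in this section may also depend on the wall and the seed distribution.

### S2.1 Coasting between gradient evaluations

*Proof of Theorem 2.* By Theorem 1, success with probability $q$ requires $n\min(M,n)^p\gtrsim T^{k/\nu}$, with a constant depending on $q$. Both terms of the lower bound follow.

For the upper bound, use the normalization of Section S1.1. For large $T$, there are $w_1\asymp w\asymp T^{-1/\nu}$ such that, on $U$,

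$$\mu\ge w_1\ \Rightarrow\ t^*<T,\qquad 0<\mu\le w_1+w\ \Rightarrow\ t^*\ge T/2 .$$

It suffices for the free run to visit $\{w_1\le\mu\le w_1+w\}$. It starts above this layer with probability $1-O(w)$.

Suppose first that $Mw\le1$. For a small constant $\eta$, put $s=\eta(Mw)^k$. Take $h_{ji}=s/M$ when $i=M\lfloor j/M\rfloor$, and $h_{ji}=0$ otherwise. This method has memory $M$. At multiples of $M$, its free run coincides with that of gradient descent with step $s$. By Eq. (S2), it reaches $\mu\le0$ within $O(1/s)$ blocks.

Let $\bar w=(2\eta)^{1/p}Mw$. If no block starts with $0<\mu\le\bar w$, every step lowers $\mu$ by at most $2(s/M)\bar w^{-p}=w$. The run then cannot skip the layer.

Apply Proposition S1 to gradient descent with step $s$. The probability that some block does start with $0<\mu\le\bar w$ is

$$O\big((\bar w^k/s)^\gamma\big)=O(\eta^{\gamma/p}).$$

Choose $\eta$ to make this less than $(1-q)/2$. The number of steps is $O(M/s)=O(T^{k/\nu}M^{-p})$. For $M=1$, the rate in the original units is of order $sT\asymp T^{-2/\nu}$.

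If $Mw>1$, use blocks of length $\lfloor1/w\rfloor$. This method also has memory $M$, and it takes $O(T^{1/\nu})$ steps. ∎

### S2.2 Lengthening the delay

*Proof of Proposition 2.* At step $j$, use delay and response window both equal to $T_j$, and use the rate $\alpha T_j^{-2/\nu}$ for a small constant $\alpha$. We show by induction that $z_j=t^*(\theta_j)/T_j$ stays in $[2/3,4/3]$.

In that range the training loss is $|1-t^*/T_j|$, and $\mu_j\asymp T_j^{-1/\nu}$. The step has length $\asymp\alpha\mu_j$. Along it, $\nabla\log t^*$ has norm $\asymp1/\mu_j$ and nearly constant direction. The step therefore changes $\log t^*$ by an amount in $[c\alpha,C\alpha]$, in the direction of $\log T_j$. Here $0<c\le C$ do not depend on $\alpha$ or $T_0$.

Set $T_{j+1}=\min(e^{c\alpha}T_j,\,3T/4)$. An upward step gives $z_j\le z_{j+1}\le e^{C\alpha}$, and a downward step gives $e^{-2C\alpha}\le z_{j+1}\le z_j$. For small $\alpha$, both preserve the range.

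The step lengths decay geometrically and sum to $O(T_0^{-1/\nu})$, so the run stays in $U$ when $T_0$ is large. After $O(\log T)$ steps, $T_j=3T/4$ and hence $t^*\in[T/2,T]$. ∎

### S2.3 Negative learning rates

*Proof of Proposition 3.* Here $p=3/2$ and $k=5/2$. While $t^*<T$, a step with rate $\alpha$ is $\theta\mapsto\theta-s\theta^{-p}$, where $s=\pi\alpha/(4T)$. For large $T$, this formula applies to all the seeds. It continues to apply after negative steps, which increase $\theta$.

Let $\rho_j=(k/p)^j$ and $s_j=-\rho_j^k/p$. Then $z_j=\theta_j/\rho_j$ obeys

$$z_{j+1}=(pz_j+z_j^{-p})/k .$$

This is Newton's iteration for $z^k=1$. Uniformly over the compact interval of seeds, $|z_j-1|\le Ce^{-c2^j}$.

Put $\bar\theta=\pi^2/(2T^2)$. A last step with $s=\rho_j^p(\rho_j-\bar\theta)>0$ lands at

$$\rho_jz_j-(\rho_j-\bar\theta)z_j^{-p}=\bar\theta+O\big(\rho_je^{-c2^j}\big).$$

For a suitable $j=\log_2\log T+O(1)$, this lies in $[\bar\theta/2,2\bar\theta]$, where $t^*\in[T/2,T]$. ∎

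## S3. The response time near a saddle-node

*Proof of Proposition 1.* We use the center-manifold reduction theorem (Shilnikov et al., 1998, Chapter 5). Under assumption 1, it provides coordinates $(\kappa,y)$ centered at $r_*$, of any prescribed finite smoothness in $(r,\theta)$, in which

$$\dot\kappa=G(\kappa,\theta),\qquad\dot y=J(\kappa,y,\theta)\,y .$$

Here $\kappa$ is a scalar and $J(0,0,\theta_*)$ is a stable matrix.

Orient $\kappa$ so that $G_{\kappa\kappa}>0$. The Morse lemma with parameters gives a coordinate $z$ with $G=z^2+\sigma(\theta)$ and $d\kappa=\psi(z,\theta)\,dz$, where $\psi>0$ and $\sigma(\theta_*)=0$.

Let $f$ be the vector field in Eq. (1). Differentiating $G=\nabla_r\kappa\cdot f$ at $(r_*,\theta_*)$ gives $\partial_b\sigma=\nabla_r\kappa^{\top}\partial_bf$. This is nonzero, because $\partial_bf$ is an invertible diagonal matrix.

*Entry.* By assumption 2, the trial trajectory crosses $\{z=-z_1\}$ transversally, with $y$ small, for a small $z_1>0$. For $\theta$ near $\theta_*$, the time and point of this crossing are smooth in $\theta$, and the output is off until then. If $\sigma\le0$, the state remains near $r_*$ forever, so $t^*=\infty$.

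*Passage.* If $\sigma>0$, the state reaches $\{z=z_1\}$ after the time

$$\Pi=\int_{-z_1}^{z_1}\frac{\psi(z,\theta)}{z^2+\sigma}\,dz .$$

Write $\psi$ as its Taylor polynomial of degree five in $z$, plus $z^6$ times a $C^2$ function. The remainder contributes a term that is bounded with two $\theta$-derivatives, since $z^6/(z^2+\sigma)^3\le1$. The odd terms contribute nothing.

The even terms form a polynomial $\chi(z^2,\theta)$. Dividing it by $z^2+\sigma$ leaves a smooth contribution, together with

$$\chi(-\sigma,\theta)\left(\frac\pi{\sqrt\sigma}-\frac2{\sqrt\sigma}\arctan\frac{\sqrt\sigma}{z_1}\right).$$

The second term in the parentheses is analytic at $\sigma=0$, and $\chi(0,\theta_*)>0$. Put $\mu=\sigma/(\pi\chi(-\sigma,\theta))^2$. Then $\nabla\mu(\theta_*)\ne0$, and $\Pi-\mu^{-1/2}$ is bounded with two derivatives.

*Exit.* On a small enough neighborhood, the $y$ equation and its linearization in $y$ contract at some rate $\lambda>0$ in an adapted norm, while $|G_\kappa|\le\lambda/100$. Measure time from entry. The variational equations bound the first two $\theta$-derivatives of $\kappa(t)$ by $O(e^{\lambda t/10})$.

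Each forcing term in the variational equations for $y$ contains $y$ or a lower derivative of $y$. Hence $y(t)$ and its first two derivatives in $(t,\theta)$ are $O(e^{-\lambda t/2})$. Now $\Pi\asymp\sigma^{-1/2}$, and its derivatives grow only polynomially in $1/\sigma$. The exit value of $y$ therefore tends to zero, with two $\theta$-derivatives, as $\sigma\downarrow0$.

By assumption 3, the remaining time to the decision boundary is a smooth function of this exit value and $\theta$, and the output stays on afterwards. Adding the three times proves the proposition. ∎

*Excitatory networks—*Suppose in addition that $W$ has nonnegative off-diagonal entries, that $W^{\rm out}\ge0$, and that only $b$ is trained. By the comparison principle for cooperative systems, the readout at each time is nondecreasing in every bias. All updates made from gradients with $t^*<T$ therefore lower the biases or leave them unchanged.

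A run that jumps over the target region crosses $\{\mu=0\}$ inside $U$, at a network whose readout is always negative. Every later iterate has biases no larger, so it is silent and has zero gradient. For these networks, Theorem 1 holds without requiring the run to remain in $U$.
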